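# One Potential Function for Debiased Federated Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** PFLDyn (Acar et al., 2021b) trains a meta model across $m$ devices, $P$ of which are active in each round. We give a short proof of its convergence theorem for strongly convex, convex and nonconvex objectives. All three rates come from one potential, a squared distance between the state of the algorithm and a reference point, and from one use of Pythagoras' theorem. The argument also permits weaker regularization in the nonconvex case. This lowers the factor multiplying the initial suboptimality from $m/P$ to $(m/P)^{2/3}$.

## 1. Introduction

In personalized federated learning, device $i$ adapts a shared meta model $w$ by a map $T_i$ and then incurs a loss $f_i$. The training objective is

$$F(w)=\frac1m\sum_{i\in[m]}h_i(w),\qquad h_i=f_i\circ T_i,\qquad w\in\mathbb R^n .$$

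PFLDyn minimizes $F$ while each device corrects its updates with a stored gradient. Acar et al. (2021b) prove its three convergence rates with eleven lemmas. They track the length of the local steps, the error of the stored gradients and the drift of stale models. These quantities are bounded in terms of one another, once with convexity and once without.

**A reference point.** We instead measure how far the model and the stored gradients are from a point $u$ and the device gradients at $u$. Squaring the update shows how one round changes this distance, for any $u$. For convex losses we take $u$ to be a minimizer of $F$. For nonconvex losses we let $u$ minimize $F$ plus a multiple of the squared distance. This point changes between rounds, but choosing it afresh can only lower the minimized quantity. No drift estimate is therefore needed.

**Contributions.**

- We prove the full theorem, for the original outputs and parameter values, from one proposition and two short lemmas.
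- The nonconvex proof uses no descent inequality along the iterates, no bound on the local step length and no drift recursion.
- The nonconvex guarantee holds for every regularization parameter $\alpha\ge10L(m/P)^{2/3}$, where the original uses $\alpha=50Lm/P$.

**Related Work.** PFLDyn is FedDyn (Acar et al., 2021a) applied to the functions $h_i$. Its original analysis builds on that work and on Karimireddy et al. (2019). We borrow from it the use of virtual updates for inactive devices.

As Dai & Yan (2026) note, FedDyn is a minibatch form of Point-SAGA (Defazio, 2016). Condat & Richtárik (2024) give a short proof of linear convergence for that method under strong convexity. With a smaller $\alpha$, their dependence on $L/\mu$ is better than the one considered here. Their argument is the closest to ours: at $u=w_*$, our Proposition 1 is essentially their computation, and our potential has the same form as theirs. They do not give the convex or nonconvex rate.

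Dai & Yan (2026) prove linear convergence of FedDyn for convex losses whose average is strongly convex. They retain a squared gradient difference at the new local models, as we do in Lemma 1. Dai et al. (2026) treat an inexact composite extension in three separate analyses, one per regime. Their nonconvex theorem requires regularization at least of order $Lm/P$.

Comparing an iterate with its proximal point is the Moreau envelope technique of Davis & Drusvyatskiy (2019). Our step is to put the stored gradients inside the envelope, so that the Point-SAGA computation also covers nonconvex losses. The exponent $2/3$ appears for SAGA in Reddi et al. (2016) and for SCAFFOLD in Karimireddy et al. (2019). We do not know of an earlier proof of it for FedDyn.

## 2. Method

**PFLDyn.** Fix $\alpha>0$, an initial model $x^1$, device models $w_i^1$ and device states $g_i^1$. Write $\bar g^t=\frac1m\sum_i g_i^t$. Round $t$ has three steps.

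1. The server draws a set $\mathcal P_t$ of $P$ devices, uniformly and independently of the past. It sends them $w^t=x^t-\bar g^t/\alpha$.
2. Each $i\in\mathcal P_t$ obtains $w_i^{t+1}$ by minimizing $h_i(w)-\langle g_i^t,w\rangle+\frac\alpha2\|w-w^t\|^2$. It then sets $g_i^{t+1}=g_i^t-\alpha(w_i^{t+1}-w^t)$. The other devices keep their models and states.
3. The server forms $x^{t+1}=\frac1P\sum_{i\in\mathcal P_t}w_i^{t+1}$.

Acar et al. (2021b) write $\boldsymbol m^t$ for $x^t$ and identify $x^1$ with $w^1$, which corresponds to $\bar g^1=0$.

**Convergence rates.** We suppose that $F_*=\inf F$ is finite and, in the convex cases, attained at $w_*$. For $\mu\ge0$ put

$$z=1+\frac\mu\alpha,\qquad Z=\sum_{t=1}^Tz^{t-1},\qquad M^T=\frac1Z\sum_{t=1}^Tz^{t-1}x^t .$$

Let $\tau$ be an independent uniform draw from $\{1,\dots,T\}$. The problem constants are

$$D=\|x^1-w_*\|^2,\quad G=\frac1m\sum_i\|\nabla h_i(w_*)\|^2,\quad \Delta_1=F(x^1)-F_*,\quad \Delta_2=\frac1m\sum_i\|w_i^1-x^1\|^2 .$$

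The following is Theorem 1 of Acar et al. (2021b), in the detailed form of Theorems 2–4 of their appendix. We make the constants explicit.

**Theorem 1.** *Suppose the local problems are solved to stationarity and the $h_i$ are $L$ smooth (Assumptions 1 and 2).*

*(a) For $\mu$ strongly convex $h_i$, with $g_i^1=0$ and $\alpha=50(\frac mP\mu+L)$,*

$$E\big[F(M^T)-F_*\big]\le\frac1{z^{T-1}}\Big(2\alpha D+\frac{8m}{P\alpha}G\Big).$$

*(b) For convex $h_i$, with $\mu=0$, $g_i^1=0$ and $\alpha=50L\sqrt{m/P}$,*

$$E\big[F(M^T)-F_*\big]\le\frac1T\sqrt{\frac mP}\Big(100LD+\frac GL\Big).$$

*(c) For possibly nonconvex $h_i$, with $g_i^1=\nabla h_i(w_i^1)$ and $\alpha=50Lm/P$,*

$$E\|\nabla F(x^\tau)\|^2\le\frac1T\Big(650L\frac mP\Delta_1+3L^2\Delta_2\Big).$$

**Two details of the statement.** The original prints $\frac mPG$ in (a), although its proof gives $\frac m{P\alpha}G$. Our bound implies the printed one when $\alpha\ge1$. The initialization in (c) is implicit in the original, whose proof applies its Eq. 12 to the initial states.

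Both details are necessary. Take $m=2$, $P=1$, $T=2$ and $h_{1,2}(w)=\frac c2(w\pm1)^2$, with all initial models and states zero. Then $x^2$ is nonzero and does not depend on $c$. In (a), the error is proportional to $c$, while $D=0$ and $G=c^2$. Letting $c\to0$ shows that the factor $1/\alpha$ cannot be dropped. In (c), $\Delta_1=\Delta_2=0$ but $\nabla F(x^2)\ne0$, so the condition on $g_i^1$ cannot be dropped.

Theorems 2 and 3 below cover arbitrary initial states.

## 3. Proof

We begin with the assumptions and the potential. We then describe a single round and apply that description to each class of functions.

### 3.1. Assumptions & Notations

**Assumption 1.** *(Stationary point) Each active device returns a solution of*

$$\nabla h_i(w_i^{t+1})-g_i^t+\alpha(w_i^{t+1}-w^t)=0 .$$

**Assumption 2.** *(Smoothness) Each $\nabla h_i$ is $L$-Lipschitz, with $L>0$.*

**Scaling.** Dividing all losses and states by $\alpha$ leaves the models unchanged and replaces $(\alpha,L,\mu)$ by $(1,L/\alpha,\mu/\alpha)$. Function values are divided by $\alpha$, and squared gradients by $\alpha^2$. We state the theorems for general $\alpha$, and take $\alpha=1$ in the proposition, the lemmas and their proofs. In these units our hypotheses always give $L\le1/10$. We write $p=P/m$.

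**Families.** For a family $a=(a_i)_{i\in[m]}$ of vectors, put

$$\bar a=\frac1m\sum_ia_i,\qquad \|a\|^2=\frac1m\sum_i\|a_i\|^2,$$

and use the corresponding inner product. Examples are $g^t=(g_i^t)_i$ and $\nabla h(u)=(\nabla h_i(u))_i$. A single vector is treated as a constant family. Constant families are orthogonal to families with mean zero. In particular, $\|a-\bar a\|\le\|a\|$.

**Virtual models.** In round $t$, define $y_i$ for every device by

$$y_i+\nabla h_i(y_i)=x^t+g_i^t-\bar g^t. \tag{1}$$

Since $\nabla h_i$ is a contraction, this equation has a unique solution, which is determined before $\mathcal P_t$ is drawn. By Assumption 1, an active device has $w_i^{t+1}=y_i$ and $g_i^{t+1}=\nabla h_i(y_i)$.

Let $E_t$ denote expectation over $\mathcal P_t$ given the earlier rounds. Each round has finitely many possible histories, so all expectations are finite.

**Potential.** For $u\in\mathbb R^n$, define

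$$V_t(u)=\|x^t-u\|^2+\frac4p\|g^t-\nabla h(u)\|^2 .$$

Given a round $t$ and a point $u$, we abbreviate

$$r=g^t-\nabla h(u),\qquad d_i=\nabla h_i(y_i)-\nabla h_i(u),\qquad N=\|y-u\|^2+4\|d\|^2 .$$

Thus $r$ is the error of the stored gradients and $d$ is the error of the new ones. The quantity $N$ is the contribution of the new models to the next potential.

**Proposition 1.** *(One round) For every $u$ determined before $\mathcal P_t$ is drawn,*

$$E_tV_{t+1}(u)\le N+\Big(\frac4p-4\Big)\|r\|^2, \tag{2}$$

$$\|y-u+d\|^2\le\|x^t-u-\nabla F(u)\|^2+\|r\|^2. \tag{3}$$

Given this proposition, it remains to choose $u$ and to compare $N$ with $\|y-u+d\|^2$.

### 3.2. Proof of Proposition 1

Each device is active with probability $p$. Together with convexity of the squared norm, this gives

$$E_t\|x^{t+1}-u\|^2\le E_t\Big[\frac1P\sum_{i\in\mathcal P_t}\|y_i-u\|^2\Big]=\|y-u\|^2,$$

$$E_t\|g^{t+1}-\nabla h(u)\|^2=p\|d\|^2+(1-p)\|r\|^2 .$$

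These two relations prove Inq. 2. Next, subtract $u+\nabla h_i(u)$ from Eq. 1 and use $\bar g^t=\bar r+\nabla F(u)$:

$$y-u+d=\big(x^t-u-\nabla F(u)\big)+(r-\bar r). \tag{4}$$

The first term on the right is constant and the second has mean zero. Pythagoras' theorem and $\|r-\bar r\|\le\|r\|$ give Inq. 3. □

### 3.3. Strongly Convex Analysis

We allow $\mu=0$, so that the same argument covers convex losses.

**Theorem 2.** *Let the $h_i$ be $\mu$ strongly convex, $\mu\ge0$, and $L$ smooth. If $\alpha\ge\max\{10L,\,2\mu/p\}$, then for any initial states,*

$$E\big[F(M^T)-F_*\big]\le\frac1Z\Big(2\alpha D+\frac8{\alpha p}\|g^1-\nabla h(w_*)\|^2\Big).$$

Theorem 1(a) follows because its $\alpha$ is admissible, $g^1=0$ and $Z\ge z^{T-1}$. In particular, for $\mu>0$, error $\epsilon$ is reached in $O(\ln\frac1\epsilon)$ rounds. The theorem rests on the following lemma.

**Lemma 1.** *(Fixed reference point) Under the hypotheses of Theorem 2, with $\alpha=1$,*

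$$z\,E_tV_{t+1}(w_*)\le V_t(w_*)-\tfrac12\big(F(x^t)-F_*\big).$$

Multiply by $z^{t-1}$, take expectations and sum over $t$. Since $V_{T+1}\ge0$,

$$\sum_{t=1}^Tz^{t-1}E\big[F(x^t)-F_*\big]\le2V_1(w_*)=2D+\frac8p\|g^1-\nabla h(w_*)\|^2 .$$

Dividing by $Z$, applying Jensen's inequality and undoing the scaling proves Theorem 2. □

**Proof of Lemma 1.** Take $u=w_*$, so that $\nabla F(u)=0$, and put $\delta=F(x^t)-F_*$. The functions

$$\ell_i(w)=h_i(w)-h_i(u)-\langle\nabla h_i(u),w-u\rangle$$

are nonnegative, vanish at $u$ and have average $F-F_*$. Also $\nabla\ell_i(y_i)=d_i$. By smoothness, for all $w$,

$$0\le\ell_i(w)\le\ell_i(y_i)+\langle d_i,w-y_i\rangle+\tfrac L2\|w-y_i\|^2 .$$

Taking $w=y_i-d_i/L$ gives the first bound below. Adding the cases $w=x^t$ and $w=2y_i-x^t$ gives the second:

$$\ell_i(y_i)\ge\tfrac1{2L}\|d_i\|^2,\qquad \ell_i(y_i)\ge\tfrac12\ell_i(x^t)-\tfrac L2\|y_i-x^t\|^2 .$$

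Strong convexity gives $2\langle d_i,y_i-u\rangle\ge\mu\|y_i-u\|^2+2\ell_i(y_i)$. Use each of the two bounds once and average over $i$:

$$2\langle d,y-u\rangle\ge\mu\|y-u\|^2+\tfrac1{2L}\|d\|^2+\tfrac\delta2-\tfrac L2\|y-x^t\|^2 .$$

By Eq. 4, $y-x^t=r-\bar r-d$, so $\frac L2\|y-x^t\|^2\le\|r\|^2+\|d\|^2$. Moreover $\frac1{2L}\ge5\ge4z$, because $\mu\le L\le\frac1{10}$. Adding $\|y-u\|^2+\|d\|^2$ to both sides therefore yields

$$\|y-u+d\|^2\ge zN+\tfrac\delta2-\|r\|^2 .$$

Inq. 3 now gives $zN\le\|x^t-u\|^2+2\|r\|^2-\frac\delta2$. Finally, $z\le1+\frac p2$ implies $z(\frac4p-4)\le\frac4p-2$. By Inq. 2,

$$z\,E_tV_{t+1}(u)\le\|x^t-u\|^2+\tfrac4p\|r\|^2-\tfrac\delta2=V_t(u)-\tfrac\delta2. \qquad\square$$

### 3.4. Convex Analysis

Apply Theorem 2 with $\mu=0$, so that $Z=T$. For $\alpha=50L/\sqrt p$ and $g^1=0$, it gives

$$E\big[F(M^T)-F_*\big]\le\frac1{T\sqrt p}\Big(100LD+\frac{4G}{25L}\Big).$$

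This proves Theorem 1(b). Error $\epsilon$ is thus reached in $O\big(\frac1\epsilon\sqrt{m/P}\,(LD+G/L)\big)$ rounds. □

### 3.5. Nonconvex Analysis

**Theorem 3.** *Let the $h_i$ be $L$ smooth. If $\alpha\ge10Lp^{-2/3}$, then for any initial states,*

$$E\|\nabla F(x^\tau)\|^2\le\frac{13}T\Big(\alpha\Delta_1+\frac{8L}{\alpha p}\|g^1-\nabla h(x^1)\|^2\Big).$$

If $g_i^1=\nabla h_i(w_i^1)$, the last squared norm is at most $L^2\Delta_2$. Taking $\alpha=50L/p$ then proves Theorem 1(c). Taking $\alpha=10Lp^{-2/3}$ instead gives error $\epsilon$ after

$$O\Big(\frac1\epsilon\Big[\Big(\frac mP\Big)^{2/3}L\Delta_1+\Big(\frac mP\Big)^{1/3}L^2\Delta_2\Big]\Big)$$

rounds. This improves the coefficient of $\Delta_1$ at the cost of a larger coefficient of $\Delta_2$.

For the proof, take $\alpha=1$ and minimize over the reference point:

$$\Phi_t=\min_{u\in\mathbb R^n}\big\{F(u)+2L\,V_t(u)\big\}.$$

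The minimum is attained, since the expression is continuous and at least $F_*+2L\|x^t-u\|^2$.

**Lemma 2.** *(Minimizing reference point) Under the hypotheses of Theorem 3, with $\alpha=1$,*

$$E_t\Phi_{t+1}\le\Phi_t-\tfrac1{13}\|\nabla F(x^t)\|^2 .$$

Take expectations and sum over $t$. Since $\Phi_{T+1}\ge F_*$ and $\Phi_1\le F(x^1)+2LV_1(x^1)$,

$$\frac1{13}\sum_{t=1}^TE\|\nabla F(x^t)\|^2\le\Delta_1+\frac{8L}p\|g^1-\nabla h(x^1)\|^2 .$$

Multiplying by $13/T$ and undoing the scaling proves Theorem 3. □

**Proof of Lemma 2.** For each history before round $t$, fix a point $u$ attaining $\Phi_t$. Let

$$e=\nabla F(u)-4L(x^t-u),$$

which is the gradient of $F+2L\|x^t-\cdot\|^2$ at $u$. Moving from $u$ to $u-se$, with $s>0$, increases $\|g^t-\nabla h(\cdot)\|$ by at most $sL\|e\|$. Minimality of $u$ therefore gives

$$0\le-s\|e\|^2+\frac{8L}p\Big[\big(\|r\|+sL\|e\|\big)^2-\|r\|^2\Big]+o(s).$$

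Divide by $s$ and let $s\downarrow0$. Since $L^3\le p^2/1000$, we obtain

$$\|e\|\le\frac{16L^2}p\|r\|\le\sqrt L\,\|r\|. \tag{5}$$

Now $x^t-u-\nabla F(u)=(1-4L)(x^t-u)-e$ is a convex combination of $x^t-u$ and $-e/(4L)$. Convexity of the squared norm, Inq. 3 and Inq. 5 give

$$\|y-u+d\|^2\le(1-4L)\|x^t-u\|^2+\tfrac54\|r\|^2 .$$

Smoothness gives $\|d\|\le L\|y-u\|$, and hence $\|y-u+d\|\ge(1-L)\|y-u\|$. For $L\le\frac1{10}$ we have $1+4L^2\le(1+3L)(1-L)^2$. It follows that

$$N\le(1+4L^2)\|y-u\|^2\le(1+3L)\|y-u+d\|^2\le(1-L)\|x^t-u\|^2+3\|r\|^2 .$$

Substituting into Inq. 2,

$$E_tV_{t+1}(u)\le V_t(u)-\big(L\|x^t-u\|^2+\|r\|^2\big). \tag{6}$$

This decrease controls the gradient at $x^t$. By smoothness and Inq. 5,

$$\|\nabla F(x^t)\|\le\|\nabla F(u)\|+L\|x^t-u\|\le5L\|x^t-u\|+\sqrt L\,\|r\| .$$

Cauchy–Schwarz then gives $\|\nabla F(x^t)\|^2\le26L\big(L\|x^t-u\|^2+\|r\|^2\big)$. The same $u$ is a candidate in the minimum defining $\Phi_{t+1}$, so Inq. 6 yields

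$$E_t\Phi_{t+1}\le F(u)+2L\,E_tV_{t+1}(u)\le\Phi_t-\tfrac1{13}\|\nabla F(x^t)\|^2. \qquad\square$$
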